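# SUFFICIENT CONDITIONS FOR NEAR-MINIMUM DISTORTION IN A VECTOR QUANTIZER WITH A LOG-CONCAVE SOURCE

Claude

*Autonomous unpublished manuscript*

## Abstract

A scalar source with a log-concave density has only one stationary quantizer of each size. For vector sources this is false, and a design procedure may stop at a local minimum of the mean square error which is not global.

This paper bounds the resulting loss for every log-concave density in $\mathbb R^d$. Consider any local minimum with $N$ codewords, and let $0<\varepsilon\le 1/2$. It is shown that either the distortion is within a factor $\varepsilon^{-C}$ of the global minimum, or at most $\varepsilon N$ of the cells carry probability at least $1-\varepsilon$. In both cases the output entropy exceeds the rate-distortion function by a bounded number of bits per coordinate. The constants are very large, but they do not depend on the density, on $d$, or on $N$. The main step is a dimension-free inequality showing that no stationary quantizer of such a source can make the error much smaller than its mean on a set of appreciable probability.

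## 1. Introduction

Quantizers are usually designed by descent. The codewords are adjusted until no small change reduces the error, and the designer is left to ask whether the result is good. For scalar signals, Fleischer [1] gave a second-derivative test for a local minimum. He also showed that, when the logarithm of the density is strictly concave, there is only one stationary point. For such signals a local calculation settles the global question.

In two or more dimensions uniqueness is lost, even for the uniform density on a rectangle. The question behind it remains: does log-concavity prevent a locally optimum quantizer from being a poor one?

Two answers are given here, for mean square error and an arbitrary log-concave density in $\mathbb R^d$.

(a) Every local minimum is within an absolute constant factor of the global minimum, unless one percent of its cells receive 99 percent of the signal. This exception can be read off from the cell probabilities.

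(b) Every local minimum, without exception, operates within an absolute constant number of bits per coordinate of Shannon's bound once its output is entropy coded.

Neither statement is asymptotic. No smoothness, symmetry or condition on the covariance is assumed, and the cell probabilities are not constrained during the minimization. Of Fleischer's second-derivative matrix, only the analogue of the main diagonal is needed.

## 2. Preliminary Analysis

Let the signal $X$ have law $\mu$ with a log-concave density $p$ on $\mathbb R^d$. Let $\Omega$ be the interior of the convex set $\{p>0\}$. For codewords $c_1,\dots,c_N$, the error power is

$$P(c_1,\dots,c_N)=\int f\,d\mu,\qquad f(x)=\min_i|x-c_i|^2. \tag{1}$$

Its value at the quantizer under discussion is the distortion $D$. The infimum of the error power over all sets of $n$ codewords is $D_n^*$.

The cell $V_i$ is the convex set of points for which $c_i$ is a nearest codeword, and $m_i=\mu(V_i)$. It is assumed that the codewords are distinct and that every $m_i$ is positive. The conditional law $\mu_i$ of $X$ in $V_i$ is again log-concave. Put

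$$D_i=\int f\,d\mu_i,\qquad \Lambda_i=\text{largest eigenvalue of the covariance of }\mu_i .$$

The quantizer is *stationary* if each $c_i$ is the centroid of $\mu_i$, which is the condition of Lloyd [2] and Max [3]. In that case $c_i\in\Omega$. A cell $V_i$ of a stationary quantizer is *stable* if, for every unit vector $v$,

$$P(c_1,\dots,c_i+tv,\dots,c_N)\ \ge\ D-o(t^2)\qquad(t\downarrow0). \tag{2}$$

When $P$ is twice differentiable, (2) says that the $i$th diagonal block of its second-derivative matrix is positive semidefinite. A *stable quantizer* is a stationary quantizer all of whose cells are stable.

Every local minimum of $P$ gives a stable quantizer. Deleting repeated codewords, and codewords whose cells have probability zero, leaves $D$ unchanged and cannot decrease $P$ nearby, so local minimality is preserved. Keeping the cells fixed while $c_i$ moves to $c_i+tv$ shows that

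$$P-D\le t^2m_i-2t\int_{V_i}v\cdot(x-c_i)\,d\mu .$$

This forces stationarity, and (2) is immediate.

Logarithms are natural. The output entropy is $H=\sum m_i\log(1/m_i)$, and the rate-distortion function is

$$R(t)=\inf\{I(X;Y):E|X-Y|^2\le t\}.$$

It is nonincreasing, and every quantizer obeys $R(D)\le H\le\log N$.

Earlier work may be summarized as follows. Trushkin [4] and Kieffer [5] extended Fleischer's theorem to non-strict log-concavity and to convex error criteria, still in one dimension. For vectors, the standard iteration [6] seeks only a stationary point. Urschel [7] studied the second variation and proved that stationary two-point quantizers are not unique in higher dimensions. Qian, Zhang and Chen [8] described the local minima for well-separated mixtures. Kanungo et al. [9] obtained a constant factor for arbitrary data, but their local search may move a codeword over any distance. Graf, Luschgy and Pagès [10] estimated the individual cells of *globally* optimum quantizers as $N\to\infty$ in a fixed dimension. Bounded gaps to $R(D)$ are known for particular constructions, such as dithered lattices [11]. No earlier bound is known to the writer that covers the local minima of (1) for all log-concave vector sources.

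Four published results will be used.

**(F1)** If $\mathcal K\subset\mathbb R^n\times\mathbb R^d$ is convex and $\nu$ has a log-concave density, then $y\mapsto\nu\{x:(y,x)\in\mathcal K\}$ is log-concave. Marginals of log-concave densities are log-concave [12].

**(F2)** A log-concave density gives probability at least $1/e$ to every half-space containing its centroid (Grünbaum's inequality). On the line, a log-concave density of variance $\Lambda$ is bounded by $\Lambda^{-1/2}$ [13].

**(F3)** There is an absolute constant $L$ such that every log-concave density on $\mathbb R^n$ with covariance $\Sigma$ is bounded by $L^n(\det\Sigma)^{-1/2}$. This is the slicing theorem of Klartag and Lehec [14]; for this form see also [15].

**(F4)** If $\psi$ is convex and $\nabla\psi$ carries a probability density $p_0$ to a probability density $p_1$, then $p_0=p_1(\nabla\psi)\det\nabla^2\psi$ almost everywhere on $\{p_0>0\}$. Here $\nabla^2\psi$ is the Alexandrov second derivative [16].

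Finally, let $\nu$ have a log-concave density with covariance eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. For a level $0<\theta\le\lambda_1$, introduce the quantities of reverse water-filling:

$$k=\#\{j:\lambda_j\ge\theta\},\qquad \Delta=\sum_j\min(\lambda_j,\theta),\qquad \kappa=\frac\Delta\theta,\qquad W=\prod_{j\le k}\Big(\frac{\lambda_j}{\theta}\Big)^{1/2}. \tag{3}$$

Then $\kappa\ge k\ge1$, and as $\theta$ varies, $\Delta$ takes every value in $(0,\sum\lambda_j]$. Write $B(y,r)$ for the closed ball, and put $b=12L^2$.

**Lemma 1:** *Let $A\ge1$, $r^2=\Delta/(bA)$, and $\Gamma=\log W+\frac\kappa2\log(A/e)$. Then $\nu(B(y,r))\le e^{-\Gamma}$ for every $y$, and the rate-distortion function of $\nu$ at $r^2$ is at least $\Gamma$.*

The proof is in Appendix 1. The connection between slicing and small balls is known [17, 15], and [18] treats anisotropic estimates. Comparisons of log-concave and Gaussian rate-distortion functions appear in [19].

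## 3. A Sufficient Condition

The principal result says that a stable cell is rarely much less probable than Shannon's bound would suggest.

**Theorem 1:** *There is an absolute constant $C$ with the following property. Let a stationary quantizer of a log-concave density on $\mathbb R^d$ have distortion $D$, and let $0<\varepsilon\le1/2$. Then the stable cells for which*

$$m_i<\varepsilon^{-1}\exp[-R(\varepsilon^CD)] \tag{4}$$

*have total probability at most $\varepsilon$.*

A quantizer could waste codewords in two ways. It could crowd them into one part of the space, or it could use long, thin cells. The first possibility is limited by the centroid condition alone.

**Theorem 2:** *There are absolute constants $K,a\ge1$ such that, for every stationary quantizer of a log-concave density on $\mathbb R^d$ and every Borel set $E$ with $\mu(E)>0$,*

$$\frac1{\mu(E)}\int_E f\,d\mu\ \ge\ \frac{\mu(E)^a}{K}\,D. \tag{5}$$

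The proof is in Appendix 2. The second possibility is limited by stability.

**Lemma 2:** *If $V_i$ is stable, then for every $r>0$,*

$$\mu(B(c_i,r))\le 8\,m_i\exp(3200\,r^2/\Lambda_i). \tag{6}$$

**Proof:** The case $N=1$ is trivial. Otherwise take $c_i=0$, and write $m=m_i$ and $\Lambda=\Lambda_i$. Let $v$ be a unit eigenvector belonging to $\Lambda$. The function

$$\varphi(x)=|x|^2-\min_{j\ne i}|x-c_j|^2=\max_{j\neq i}\,(2x\cdot c_j-|c_j|^2)$$

is convex, and $V_i=\{\varphi\le0\}$. By (F1),

$$F(w,s)=\mu\{x: v\cdot x\ge w,\ \varphi(x)\le s\}$$

is jointly log-concave. Fix $w=\sqrt\Lambda/20$. Applying (F2) to $\mu_i$ gives

$$m\ge F(w,0)\ge F(2w,0)\ge\Big(\frac1e-\frac1{10}\Big)m\ge \frac m4. \tag{7}$$

Now move $c_i$ to $tv$, where $0<t\le w/2$. The change in $P$ is

$$\int\big[\min(\varphi-2t\,v\cdot x+t^2,\,0)-\min(\varphi,0)\big]\,d\mu .$$

On $V_i$ the integrand is at most $t^2-2t\,v\cdot x$, whose integral is $t^2m$. Outside $V_i$ it is nonpositive. On the set $\{v\cdot x\ge w,\ 0<\varphi\le tw\}$ it is at most $-tw/2$. Thus (2) implies

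$$\frac{tw}{2}\,[F(w,tw)-F(w,0)]\le t^2m+o(t^2).$$

By (7), the right derivative of the concave function $s\mapsto\log F(w,s)$ at zero is at most $8/w^2=3200/\Lambda$. Hence $F(w,s)\le m\,e^{3200s/\Lambda}$ for all $s\ge0$.

Joint log-concavity gives $F(0,s)F(2w,0)\le F(w,s/2)^2$. Using (7) again,

$$F(0,s)\le4m\,e^{3200s/\Lambda}.$$

The same bound holds with $-v$ in place of $v$. Since $\varphi(x)\le|x|^2$, the ball $B(0,r)$ lies in $\{\varphi\le r^2\}$, and (6) follows. Q.E.D.

**Proof of Theorem 1:** Put $\alpha=\varepsilon/8$. Center $\mu$ and take its principal axes as coordinates. Stationarity implies $D\le\sum\lambda_j$, so the level $\theta$ in (3) can be chosen for $\mu$ to make

$$\Delta=\frac{\alpha^{a+1}D}{2K}.$$

Write $x''$ for the last $d-k$ coordinates of $x$. Three groups of cells will be set aside.

*First group.* Set aside the cells with $D_i<2\Delta/\alpha=\alpha^aD/K$. By Theorem 2, applied to their union, their total probability is at most $\alpha$.

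*Second group.* Let $D_i''=\int|x''-c_i''|^2d\mu_i$. Since $c_i$ is a conditional mean,

$$\sum_i m_iD_i''\le\sum_{j>k}\lambda_j\le\Delta .$$

Set aside the cells with $D_i''>\Delta/\alpha$. Their total probability is at most $\alpha$. A cell in neither of these groups satisfies $D_i\le k\Lambda_i+D_i''\le k\Lambda_i+D_i/2$, so that

$$D_i/\Lambda_i\le2k. \tag{8}$$

*Third group.* By Markov's inequality, the set

$$G=\Big\{x:\ \sum_{j\le k}x_j^2/\lambda_j\le k/\alpha,\quad |x''|^2\le\Delta/\alpha\Big\}$$

has probability at least $1-2\alpha$. Cut $G$ into pieces by a cubic grid of side $\sqrt\theta$ in the first $k$ coordinates. Each piece has squared diameter at most $k\theta+4\Delta/\alpha\le5\Delta/\alpha$.

Because $\lambda_j\ge\theta$ for $j\le k$, all the cubes involved lie in the ellipsoid $\sum_{j\le k} x_j^2/\lambda_j\le4k/\alpha$. A $k$-dimensional ball of radius $\sqrt k$ has volume at most $(2\pi e)^{k/2}$. The number of pieces is therefore at most

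$$J=W\,(8\pi e/\alpha)^{k/2}.$$

Let $G'$ be the union of the pieces of probability at least $\alpha/J$. Then $\mu(G')\ge1-3\alpha$. Set aside the cells with $\mu_i(G')<1/2$. Their total probability is at most $6\alpha$.

The three groups together have probability at most $8\alpha=\varepsilon$. Let $V_i$ be a stable cell belonging to none of them. Since $\mu_i(B(c_i,2\sqrt{D_i}))\ge3/4$, this ball meets a piece of $G'$. The piece has squared diameter at most $5D_i/2$, so it lies in $B(c_i,4\sqrt{D_i})$. By (6) and (8),

$$\alpha/J\le 8\,m_i\exp(102400\,k).$$

Recalling that $\varepsilon=8\alpha$ and $1\le k\le\kappa$, one obtains

$$\log\frac1{\varepsilon m_i}\ \le\ 2\log\frac1\alpha+\log J+102400\,k\ \le\ \log W+\frac\kappa2\log\frac{C_1}{\alpha^{5}},$$

where $C_1=8\pi e^{204801}$. By Lemma 1 with $A=eC_1\alpha^{-5}$, the right side is at most $R(\Delta/(bA))$. Finally,

$$\frac{\Delta}{bA}=\frac{(\varepsilon/8)^{a+6}}{2eKbC_1}\,D\ \ge\ \varepsilon^CD$$

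for a sufficiently large absolute $C$, because $\varepsilon\le1/2$. Since $R$ is nonincreasing, $V_i$ does not satisfy (4). Q.E.D.

## 4. Consequences of the Sufficient Condition

In this section $C$ is the constant of Theorem 1, and the source has an arbitrary log-concave density on $\mathbb R^d$.

**Theorem 3:** *Consider a stable quantizer, in particular any local minimum of $P$. Let $0<\varepsilon\le1/2$ and let $n$ be a positive integer. Then at least one of the following holds:*

*(i) $D\le\varepsilon^{-C}D_n^*$;*

*(ii) some collection of at most $\varepsilon n$ cells has probability at least $1-\varepsilon$.*

**Proof:** If (i) fails, some set of $n$ codewords has distortion below $\varepsilon^CD$. Hence $R(\varepsilon^CD)\le\log n$. By Theorem 1, the cells with $m_i\ge1/(\varepsilon n)$ have total probability at least $1-\varepsilon$. There are at most $\varepsilon n$ of them. Q.E.D.

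The choice $n=N$, $\varepsilon=1/100$ gives statement (a) of the Introduction. It supplies a two-part test for near-minimum distortion. One verifies (2) for each codeword separately, and then sorts the cell probabilities to exclude (ii).

Another choice is $n=N_\varepsilon$, the least number of cells having total probability at least $1-\varepsilon$. Then (ii) is impossible, and every stable quantizer satisfies

$$D\le\varepsilon^{-C}D^*_{N_\varepsilon}. \tag{9}$$

Thus a local minimum is always within a constant factor of the optimum for the number of codewords that it uses 99 percent of the time.

The same proof describes the poor stationary points. If a stationary quantizer has $D>\varepsilon^{-C}D_N^*$, then, apart from probability $\varepsilon$, the signal falls either into one of at most $\varepsilon N$ heavy cells or into a cell that fails the test (2).

When the rate is measured by entropy, no exception is needed.

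**Theorem 4:** *Every stable quantizer, in particular every local minimum of $P$, satisfies*

$$R(D)\le H\le R(D)+(C+1)\,d. \tag{10}$$

*If in addition the covariance of the source is a multiple of the identity, then $D$ is at most an absolute constant times the distortion of any quantizer whose entropy does not exceed $H$.*

**Proof:** The first step is the additive-noise argument of Zamir and Feder [11]. Let $E|X-Y|^2\le D$ and $0<\delta\le1$. Let $Z$ be a centered Gaussian vector, independent of $(X,Y)$, with covariance $(\delta D/d)I$. Then

$$R(\delta D)\le I(X;X+Z)\le I(X;Y)+I(X;X+Z\mid Y)\le I(X;Y)+\frac d2\log\Big(1+\frac1\delta\Big).$$

Hence $R(\delta D)\le R(D)+\frac d2\log(2/\delta)$.

Let $\iota=\log(1/m_i)$ when $X\in V_i$, so that $H=E\iota$. Theorem 1 with $\varepsilon=e^{-s}$ gives

$$\Pr\Big\{\iota>R(D)+\frac d2(\log2+Cs)\Big\}\le e^{-s}\qquad(s\ge\log2).$$

Integration of this tail bound yields (10).

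Now let the covariance be $\sigma^2I$. The Gaussian upper bound $R(D)\le\frac d2\log(d\sigma^2/D)$ and (10) give

$$D\le e^{2C+2}\,d\sigma^2e^{-2H/d}.$$

By (F3), the differential entropy of $X$ is at least $d\log(\sigma/L)$. Shannon's lower bound then shows that a quantizer of entropy at most $H$ has distortion at least $d\sigma^2e^{-2H/d}/(2\pi eL^2)$. Q.E.D.

## 5. Examples

The theorems apply to Gaussian vectors with any nonsingular covariance and to the uniform density on any convex body. They also apply to blocks of independent Laplacian or Rayleigh samples, and to invertible linear transforms of such blocks. The following examples show the role of the hypotheses.

*The factor cannot be one.* Let $X$ be uniform on $[-\ell,\ell]\times[-1,1]$, with codewords $(0,\pm\frac12)$. This quantizer is stationary. For displacements $(s_1,t_1)$ and $(s_2,t_2)$, the second-order change in $P$ is

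$$\tfrac12(s_1^2+s_2^2+t_1^2+t_2^2)-\tfrac{\ell^2}6(s_1-s_2)^2-\tfrac18(t_1+t_2)^2 .$$

For $1<\ell^2<3/2$ the quantizer is therefore a strict local minimum. Its distortion $\ell^2/3+1/12$ exceeds the value $\ell^2/12+1/3$ obtained with the codewords $(\pm\ell/2,0)$.

*Stability is needed.* Divide the unit square, with uniform density, into $N$ equal parallel strips, and put a codeword at the center of each. The quantizer is stationary, its cells are equally probable, and $H=\log N$. However, $D>1/12$, while $D_N^*=O(1/N)$. The conclusions of Theorems 3 and 4 both fail for large $N$.

*Log-concavity cannot simply be omitted.* This example is in the spirit of the two-lobed density of J. L. Kelly reported in [1]. Take $n$ widely separated intervals on the line, each carrying probability $1/n$ uniformly. Let one have length $1$ and the others length $n^{-3}$. Quantize each interval uniformly with $n$ codewords. The result is a local minimum with $N=n^2$ equally probable cells and $D\ge1/(12n^3)$. Leaving one codeword in each short interval and placing the others in the long one gives distortion $O(n^{-5})$. The ratio is unbounded.

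*Idle codewords.* If $\Omega$ is bounded, place one codeword at the mean and $N-1$ others very far away. This is a local minimum of $P$, and its distortion does not decrease with $N$. Thus, if $N$ counts all codewords, some alternative such as (ii) is unavoidable.

## 6. Summary

For a log-concave source in any dimension, the centroid condition spreads the error in the sense of (5). A second-order condition on single codewords then bounds most cell probabilities from below. As a result, every local minimum is within a bounded number of bits per coordinate of the rate-distortion function. It is also within a constant factor of the global minimum, unless a small fraction of its cells carries nearly all the probability.

The constants obtained are far too large for numerical design, and in one dimension the uniqueness theorem is stronger. The gain is that the bounds do not deteriorate with the dimension, the number of codewords, or the shape of the density. It has not been decided here whether, for $n=N$, alternative (ii) of Theorem 3 can be dropped when every cell has positive probability.

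## Appendix 1

### On the Probabilities of Balls and Half-Balls

**Proof of Lemma 1:** Use the principal axes of $\nu$ as coordinates. Put

$$\tau=bA/\theta,\qquad w(s)=e^{-\tau s^2/2},\qquad h_j=\sqrt{\lambda_j}/(2L).$$

By (F1) and (F3), for every nonempty set $S$ of indices, the joint density of the coordinates in $S$ is at most $\prod_{j\in S}(2h_j)^{-1}$.

Use the inequality $w(s)\le w(h_j)+(w(s)-w(h_j))_+$ in the $j$th factor of $\prod_jw(x_j-y_j)$. Expand the product, and apply the density bound to each term. This gives

$$\int e^{-\tau|x-y|^2/2}d\nu\le\prod_j\Big[w(h_j)+\frac1{2h_j}\int(w-w(h_j))_+\,ds\Big]=\prod_j\frac1{h_j}\int_0^{h_j}w\,ds .$$

Since $w(s)\le(1+\tau s^2/3)^{-3/2}$, the $j$th factor is at most

$$(1+\tau h_j^2/3)^{-1/2}=(1+A\lambda_j/\theta)^{-1/2}.$$

For $j\le k$ use $1+A\lambda_j/\theta\ge A\lambda_j/\theta$. For $j>k$ use $1+As\ge A^s$, which is valid for $0\le s\le1$. The result is

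$$\sup_y\int e^{-\tau|x-y|^2/2}d\nu\le W^{-1}A^{-\kappa/2}. \tag{A1}$$

Because $\tau r^2=\kappa$, the bound for balls follows from Markov's inequality.

Now let $X$ have law $\nu$, and suppose that $E|X-Y|^2\le r^2$. Apply the variational formula for relative entropy to the conditional law of $X$ given $Y=y$, with test function $-\tau|x-y|^2/2$. Averaging over $Y$ and using (A1),

$$I(X;Y)\ge-\frac{\tau r^2}{2}+\log W+\frac\kappa2\log A=\Gamma .$$

Q.E.D.

The next lemma is a local form of Grünbaum's inequality. Related inequalities for sections, with constants depending on the dimension, are given in [20].

**Lemma 3:** *There is an absolute constant $\delta>0$ with the following property. Let $\nu$ have a log-concave density with centroid $0$, and put $\sigma^2=\int|x|^2d\nu$. For every $v\in\mathbb R^d$ and $0<r\le3\sigma$,*

$$\nu\{x:\ |x|\le r,\ v\cdot x\ge0\}\ \ge\ 2\,\nu(B(0,\delta r)). \tag{A2}$$

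**Proof:** Choose $\theta$ in (3) so that $9\Delta=r^2$. Lemma 1 with $A=64e^5$ and $\delta=(9bA)^{-1/2}$ gives

$$\nu(B(0,\delta r))\le\tfrac18\,e^{-2k}W^{-1}. \tag{A3}$$

Let $X$ have law $\nu$. Partition $\mathbb R^d$ according to the integers $Y_j=\lfloor X_j/\sqrt\theta\rfloor$, $j\le k$, in principal coordinates. The standard deviation of $Y_j$ is at most $\sqrt{\lambda_j/\theta}+\frac12\le\frac32\sqrt{\lambda_j/\theta}$. Adding an independent uniform variable and using the Gaussian entropy bound shows that the entropy of $Y_j$ is at most

$$\tfrac12\log\big[2\pi e\,(\operatorname{Var}Y_j+\tfrac1{12})\big]\le2+\tfrac12\log(\lambda_j/\theta).$$

The partition therefore has entropy at most $\log W+2k$.

Let a part $\Pi$ have probability $q_\Pi>0$, centroid $y_\Pi$, and total conditional variance $\rho_\Pi^2$. Then

$$\sum q_\Pi y_\Pi=0,\qquad \sum q_\Pi\rho_\Pi^2\le k\theta+\sum_{j>k}\lambda_j=\Delta .$$

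By (F1), the function

$$F(y,\rho)=\nu\{x:\ |x-y|\le\rho,\ v\cdot(x-y)\ge0\}$$

is jointly log-concave, and it is nondecreasing in $\rho$. Each $\Pi$ is convex, so (F2) and Markov's inequality give

$$F(y_\Pi,3\rho_\Pi)\ge\Big(\frac1e-\frac19\Big)q_\Pi\ge \frac{q_\Pi}4 .$$

Since $3\sum q_\Pi\rho_\Pi\le3\sqrt\Delta=r$, Jensen's inequality yields

$$\log F(0,r)\ge\sum q_\Pi\log(q_\Pi/4)\ge-\log4-\log W-2k .$$

Comparison with (A3) proves (A2). Q.E.D.

## Appendix 2

### On the Spreading of the Error

Theorem 2 is proved by enlarging $E$ in steps. Each step multiplies the probability by a fixed factor, and multiplies the integral of $f$ by at most another fixed factor. This pattern comes from the growth lemmas for elliptic and parabolic equations [21, 22]. Their covering arguments depend on the dimension, and are replaced here by a transport problem with an obstacle.

A function $u$ on an open convex set will be called *admissible* if $u\ge0$ and $u+|x|^2/2$ is convex. Such a function is continuous and is differentiable almost everywhere. Its gradient vanishes almost everywhere on $\{u=0\}$.

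The first lemma is the point at which the centroid condition enters.

**Lemma 4:** *Let $\nu$ have a log-concave density with centroid $0$. Let $u$ be admissible on an open convex set of full $\nu$-measure containing $0$, with $\nabla u\in L^2(\nu)$. Put $U=\{u>0\}$ and $K_0=\delta^{-2}+\frac12$. Then*

$$-\int x\cdot\nabla u\,d\nu\le K_0\int_U|x|^2d\nu. \tag{A4}$$

**Proof:** Let $v$ be a subgradient of $u+|x|^2/2$ at $0$, and put $\sigma^2=\int|x|^2d\nu$. Convexity gives the following, wherever the terms are defined:

$$u(x)\ge u(0)+v\cdot x-|x|^2/2, \tag{A5}$$

$$-x\cdot\nabla u(x)\le u(0)-u(x)+|x|^2/2, \tag{A6}$$

$$-x\cdot\nabla u(x)\le|x|^2-v\cdot x. \tag{A7}$$

Denote the left side of (A4) by $I$. Its integrand vanishes almost everywhere outside $U$. By (A6), and by (A7) together with the centroid condition,

$$I\le u(0)\,\nu(U)+\tfrac12\int_U|x|^2d\nu,\qquad I\le\sigma^2. \tag{A8}$$

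If $u(0)=0$, the proof is finished. Otherwise put $r^2=\min(2u(0),9\sigma^2)$. By (A5), $U$ contains the half-ball $\{|x|\le r,\ v\cdot x\ge0\}$ up to a $\nu$-null set. By Lemma 3, at least half of the measure of $U$ lies outside $B(0,\delta r)$. Hence

$$\tfrac12r^2\,\nu(U)\le\delta^{-2}\int_U|x|^2d\nu. \tag{A9}$$

If $r^2=2u(0)$, the first bound in (A8) and (A9) give (A4). If $r=3\sigma$, then $\nu(U)\ge1/e-1/9\ge1/4$ by (F2) and Markov's inequality. The second bound in (A8) then gives $I\le r^2/9\le\frac12r^2\nu(U)$, and (A9) applies again. Q.E.D.

The next lemma constructs the projection of $\mu$, in the quadratic transport distance, onto the measures lying below a given ceiling. This projection is studied in [23]. A proof is included, using the variational method of [24], to obtain the potential in the form required.

**Lemma 5:** *Let $\bar g$ be a Borel function, bounded above and bounded away from zero, with $Z=\int\bar g\,d\mu>1$. There is an admissible $u$ on $\Omega$ such that $T(x)=x+\nabla u(x)$ carries $g\mu$ to $\mu$, where*

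$$g=\bar g\ \text{ on }\{u>0\},\qquad g=1\ \text{ on }\{u=0\}.$$

*Moreover, $g\le\bar g$ almost everywhere.*

**Proof:** For continuous $u\ge0$ in $L^1(\mu)$, define

$$Qu(y)=\inf_{x\in\Omega}\big[u(x)+|x-y|^2/2\big],\qquad \Phi(u)=\int u\bar g\,d\mu-\int Qu\,d\mu .$$

Integrate the inequality $Qu(y)\le u(x)+|x-y|^2/2$ against the product of $\bar g\mu/Z$ and $\mu$. This gives

$$\Phi(u)\ge(1-1/Z)\int u\bar g\,d\mu-\text{constant}.$$

Thus $\Phi$ is bounded below, and minimizing sequences are bounded in $L^1(\mu)$.

The function $\tilde u(x)=\sup_{y\in\Omega}[Qu(y)-|x-y|^2/2]$ satisfies $0\le\tilde u\le u$ and $Q\tilde u=Qu$, and it is admissible. A minimizing sequence $u_n$ may therefore be taken admissible. Nonnegative convex functions which are bounded in $L^1(\mu)$ are locally uniformly bounded in $\Omega$. Hence a subsequence converges locally uniformly to an admissible $u$.

Along this subsequence, $\limsup Qu_n\le Qu$. Also $Qu_n(y)\le u_n(x_0)+|x_0-y|^2/2$ for any fixed $x_0\in\Omega$. Fatou's lemma, applied to both terms of $\Phi$, shows that $u$ is a minimizer.

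Let $\psi=u+|x|^2/2$, extended to $\mathbb R^d$ as a closed convex function which is infinite outside $\overline\Omega$. Its Legendre transform $\psi^*(y)=|y|^2/2-Qu(y)$ is finite everywhere. At almost every $y$ it is differentiable, and then every minimizing sequence in the definition of $Qu(y)$ converges to $S(y)=\nabla\psi^*(y)$. Consequently, for bounded continuous $h$ on $\mathbb R^d$,

$$\frac{Q(u+th)(y)-Qu(y)}t\ \longrightarrow\ h(S(y))\qquad(t\downarrow0).$$

These quotients are bounded by $\sup|h|$.

Variations with $h\ge0$ are permitted. They give $\int h\circ S\,d\mu\le\int h\bar g\,d\mu$. Hence $S$ carries $\mu$ to a measure $g\mu$ with $g\le\bar g$. Variations of either sign are permitted when $h$ has compact support in $\{u>0\}$, so $g=\bar g$ on that set.

Since $g\mu$ is absolutely continuous, $\psi$ is differentiable at $S(y)$ for $\mu$-almost every $y$. For these $y$ one has $T(S(y))=y$. Thus $T$ carries $g\mu$ to $\mu$.

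If $u(S(y))=0$, the gradient of $u$ vanishes there, so that $S(y)=y$. Conversely, if $u(y)=0$, the infimum defining $Qu(y)$ is attained at $y$, so again $S(y)=y$. Every Borel subset of $\{u=0\}$ therefore agrees with its preimage under $S$, up to a null set. It follows that $g=1$ almost everywhere on $\{u=0\}$. Q.E.D.

The last lemma is a form of the displacement convexity inequality of McCann [16] and Cordero-Erausquin [25].

**Lemma 6:** *With $u$ and $g$ as in Lemma 5, $\nabla u\in L^2(\mu)$, and the function $f$ of (1) satisfies*

$$\int f\log g\,d\mu\le-\int\nabla f\cdot\nabla u\,d\mu. \tag{A10}$$

**Proof:** The function $g$ is bounded above and away from zero, and $\int|T|^2g\,d\mu=\int|x|^2d\mu<\infty$. Hence $\nabla u\in L^2(\mu)$.

For $0<t<1$, put $\psi_t=|x|^2/2+tu$ and $T_t=\nabla\psi_t=(1-t)x+tT$. By (F4), $gp=p(T)\det\nabla^2\psi$ almost everywhere in $\Omega$. The log-concavity of $p$ and of the determinant gives

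$$p(T_t)\det\nabla^2\psi_t\ \ge\ p^{1-t}\big[p(T)\det\nabla^2\psi\big]^t=p\,g^t .$$

Since $|T_tx-T_ty|\ge(1-t)|x-y|$, the image of $\mu$ under $T_t$ has a density $p_t$. By (F4) again, $p=p_t(T_t)\det\nabla^2\psi_t$. Therefore $g^t\le p(T_t)/p_t(T_t)$, and

$$\int f(x+t\nabla u)\,g^t\,d\mu\ \le\ \int_{\{p_t>0\}}f\,\frac p{p_t}\,p_t\,dx\ \le\ \int f\,d\mu .$$

Equality holds at $t=0$. Because $\sqrt f$ is 1-Lipschitz,

$$|f(x+t\nabla u)-f(x)|\le t\,\big(2\sqrt f\,|\nabla u|+|\nabla u|^2\big),$$

and the factor in parentheses is integrable. Differentiation at $t=0$ is thus justified by dominated convergence, and gives (A10). Q.E.D.

**Proof of Theorem 2:** Define

$$M=e^{2K_0+1},\qquad \eta=\frac1{2(M-1)},\qquad K=2K_0+2 .$$

Suppose that $0<\mu(E)<\beta<1$ and $\beta\le(1+\eta)\mu(E)$. It will be shown that there is a set $U$ with

$$\mu(U)=\beta,\qquad\int_Uf\,d\mu\le K\int_Ef\,d\mu. \tag{A11}$$

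Put $g_0=1-(M-1)(\beta/\mu(E)-1)$, so that $1/2\le g_0<1$. Let $\bar g=g_0$ on $E$ and $\bar g=M$ elsewhere. Then

$$\int\bar g\,d\mu=1+(M-1)(1-\beta)>1 .$$

Take $u$ and $g$ from Lemma 5, and let $U=\{u>0\}$. Since $g\le g_0<1$ on $E$, while $g=1$ outside $U$, the set $E$ lies in $U$ up to a null set. The relation $\int g\,d\mu=1$ reads

$$(M-1)\,\mu(U\setminus E)=(1-g_0)\,\mu(E),$$

which gives $\mu(U)=\beta$.

In the interior of $V_i$ one has $\nabla f=2(x-c_i)$. Apply Lemma 6, and then apply Lemma 4 to each $\mu_i$ with the origin moved to its centroid $c_i$. The result is

$$\log M\int_{U\setminus E}f\,d\mu-\log2\int_Ef\,d\mu\ \le\ -2\sum_im_i\int(x-c_i)\cdot\nabla u\,d\mu_i\ \le\ 2K_0\int_Uf\,d\mu .$$

Since $\log M=2K_0+1$, this reduces to

$$\int_{U\setminus E}f\,d\mu\le(2K_0+\log2)\int_Ef\,d\mu ,$$

and (A11) follows.

The case $\mu(E)=1$ of the theorem is trivial. Otherwise, let $n$ be the least integer with $(1+\eta)^n\mu(E)\ge1$. Apply (A11) $n-1$ times, multiplying the probability by $1+\eta$ each time. Apply it once more and let $\beta\uparrow1$. Since $f$ is integrable,

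$$D\le K^n\int_Ef\,d\mu\le K\,\mu(E)^{-a}\int_Ef\,d\mu,\qquad a=\frac{\log K}{\log(1+\eta)} .$$

As $\mu(E)\le1$, this implies (5). All the constants depend only on $L$. Q.E.D.
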